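# Optimal smoothing of Lipschitz programs with auxiliary variables: Morse index, metric regularity and the weak GMFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak generalized Mangasarian–Fromovitz constraint qualification (WGMFCQ) of Xu, Ye and Zhang depends on a choice of smoothing functions and on a sequence of iterates. We determine what the best choice achieves when the smoothing functions may depend on finitely many auxiliary variables. To a locally Lipschitz function on $\mathbb R^n$ we attach subdifferentials $\partial^0\subseteq\dots\subseteq\partial^n\subseteq\partial^\infty$, the first of which is Mordukhovich's. Given a $C^2$ smoothing of a locally Lipschitz map $G:\mathbb R^n\to\mathbb R^q$, consider the gradients of the smoothed function $\lambda^TG$ at points that are almost stationary in the auxiliary variables and have Morse index at most $j$, up to a tolerance. We show that their limits always include $\partial^j(\lambda^TG)$. We then construct one smoothing, with $8n+9q-1$ auxiliary variables, that has no other limits, for all unit $\lambda$ and all $j\in\{0,\dots,n,\infty\}$ at once. Consequently, a constraint system is metrically regular if and only if some smoothing of this kind satisfies the WGMFCQ along all sequences of index zero with admissible multipliers. We also obtain a sum rule graded by the index and a convergence theorem for a smoothing augmented Lagrangian method. The construction proves existence and gives no complexity bound.

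**Key words.** Nonsmooth optimization, smoothing function, Morse index, constraint qualification, metric regularity, augmented Lagrangian method.

## 1 Introduction

We study the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,p,\qquad h_i(x)=0,\ i=p+1,\dots,q,$$

whose data are locally Lipschitz on $\mathbb R^n$. With $G=(g,h)$ and $K=\mathbb R^p_-\times\{0\}$, the constraints read $G(x)\in K$.

A smoothing method replaces the data by smooth approximations and computes approximately stationary points as the smoothing parameter $\rho$ tends to infinity. The usual assumption is gradient consistency: limits of gradients of the approximations belong to the Clarke generalized gradient [3, 4]. It leads to Clarke stationary points under the generalized Mangasarian–Fromovitz constraint qualification (GMFCQ).

Xu, Ye and Zhang [19, 20] observed that only the gradients met along the iterates matter, and they introduced the WGMFCQ on this basis. Their condition can hold when the GMFCQ fails, but it is a property of the smoothing and of the run. This raises two questions. Which constraint systems admit a smoothing for which the WGMFCQ is guaranteed in advance? What is the sharpest stationarity that a choice of smoothing can guarantee?

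Some lower bounds are known. Sets of limiting derivatives of smooth approximations go back to Warga's derivate containers [18]; see also [5]. Such a set always contains the Mordukhovich subdifferential [15, Corollary 8.47], and equality is attained for classes of subdifferentially regular functions [2]. Equality is impossible in general, because the set also contains Vichery's homological subdifferential [17]. On the other hand, second-order information about the iterates improves the limit points of smoothing and relaxation schemes for complementarity constraints [8, 16]. The answers should therefore depend on the Morse index of the iterates.

We answer both questions for *lifted* smoothings $U_\rho(x,w)\to G(x)$, where $w$ is a finite-dimensional auxiliary variable. For each level $j\in\{0,\dots,n,\infty\}$ we define a subdifferential $\partial^j$ without reference to any smoothing. Level $0$ corresponds to second-order stationary iterates, and level $\infty$ to no restriction on the index. Our results are the following.

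- For every lifted $C^2$ smoothing, including ordinary ones, the gradient limits at index at most $j$ contain $\partial^j(\lambda^TG)$ (Theorem 3.1).
- Every locally Lipschitz $G$ has one lifted smoothing for which equality holds at all points, for all unit multipliers and at all levels (Theorem 3.2). This is the main result.
- The WGMFCQ can be guaranteed at level $j$ by a lifted smoothing exactly when there is no nonzero abnormal multiplier for $\partial^j$. At level $0$ this condition is metric regularity (Theorem 3.3).
- The subdifferentials $\partial^0,\dots,\partial^n$ obey a sum rule in which the levels add (Corollary 3.1).

The optimal smoothing has large derivatives away from the relevant points, so it is not gradient consistent in the usual sense. We do not claim that it is cheap to evaluate or that the number of auxiliary variables is minimal.

Several ideas come from earlier work. Our slopes are modelled on the weak slope of metric critical point theory [6, 9]. A related grading in sheaf theory is the truncated microsupport of [10]. Bounding a Morse index by the dimension of a family of points is an idea from min–max theory [7, 11]. The periodic variable in Lemma 3.3 plays the role of the circle in Mather's mapping torus argument [12].

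Section 2 introduces the subdifferentials and constraint qualifications. Section 3 proves the main results. Section 4 treats the augmented Lagrangian method, and Section 5 gives examples.

We write $|\cdot|$ for the Euclidean norm, $B(x,\delta)$ for a closed ball, $\nabla G$ for a Jacobian, $\partial^c$ for the Clarke gradient and $\operatorname{lip}\psi(x)$ for the Lipschitz modulus. We set $J=\{0,\dots,n,\infty\}$. The index $\operatorname{ind}A$ of a symmetric matrix is its number of negative eigenvalues. The condition $\operatorname{ind}A\le j$ is closed, and it is preserved by passing to a principal submatrix or adding a positive semidefinite matrix.

## 2 Constraint qualifications

For an integer $j\ge0$, a *$j$-family* is a continuous map defined on a compact polyhedron of dimension at most $j$.

**Definition 2.1** Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The slope $|d^j\varphi|(\bar x)$ is the supremum of all $\sigma\ge0$ for which there is $\delta>0$ with the following property. For every $j$-family $a:P\to B(\bar x,\delta)$ and every $t\in(0,\delta]$, there is a continuous $\tilde a:P\to\mathbb R^n$ such that

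$$|\tilde a-a|\le t,\qquad \varphi\circ\tilde a\le\varphi\circ a-\sigma t.$$

We put $|d^\infty\varphi|=\min\{|d^n\varphi|,|d^n(-\varphi)|\}$. For finite or infinite $j$, define

$$\partial^j\varphi(\bar x)=\{v:\ |d^j(\varphi-v^T\cdot)|(\bar x)=0\},\qquad \Gamma^j(G)=\{(x,\lambda,v):\ v\in\partial^j(\lambda^TG)(x)\}.$$

**Proposition 2.1** Let $\varphi$, $\psi$ and $G$ be locally Lipschitz.

(i) The slope $|d^j\varphi|(x)$ is lower semicontinuous in $x$ and positively homogeneous in $\varphi$. Adding $\psi$ changes it by at most $\operatorname{lip}\psi(x)$. Hence $\Gamma^j(G)$ is closed, and $\partial^j(\varphi+\psi)=\partial^j\varphi+\nabla\psi$ if $\psi$ is $C^1$.

(ii) We have $|d^j\varphi|(x)\ge\operatorname{dist}(0,\partial^c\varphi(x))$, and

$$\partial^0\varphi\subseteq\dots\subseteq\partial^n\varphi=\partial^{n+1}\varphi=\dots\subseteq\partial^\infty\varphi\subseteq\partial^c\varphi.$$

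(iii) $\partial^0\varphi$ is the Mordukhovich subdifferential.

**Proof.** Part (i) follows directly from the definition.

For (ii), the slopes decrease with $j$. They are equal for finite $j\ge n$: apply the definition at level $n$ to the inclusion of a small cube, and compose the resulting map with any given family. If $\alpha=\operatorname{dist}(0,\partial^c\varphi(x))>0$, separation gives a unit vector $e$ whose Clarke directional derivative is at most $-\alpha$. Translation along $e$ for $\varphi$, and along $-e$ for $-\varphi$, proves the slope bound. The last inclusion follows from it.

For (iii), Fréchet subgradients belong to $\partial^0\varphi$ by definition, and so do their limits by (i). Conversely, suppose that $v$ is not a Mordukhovich subgradient at $\bar x$. All Fréchet subgradients of $\psi=\varphi-v^T\cdot$ near $\bar x$ then have norm greater than some $\sigma>0$. For $a$ near $\bar x$ and small $t$, a minimizer $\tilde a$ of $\psi+\sigma|\cdot-a|^2/(2t)$ on $B(a,t)$ must therefore lie on the boundary. Thus $\psi(\tilde a)\le\psi(a)-\sigma t/2$, and $v\notin\partial^0\varphi(\bar x)$. ∎

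**Definition 2.2** A *lifted smoothing* of $G$ with $l\ge0$ auxiliary variables is a family of $C^2$ maps $U_\rho:\mathbb R^n\times\mathbb R^l\to\mathbb R^q$, $\rho\ge1$, such that $U_\rho(x,w)\to G(x)$ locally uniformly as $\rho\to\infty$.

This is a family of smoothing functions for $G$ regarded as a function of $z=(x,w)$. Ordinary smoothings have $l=0$.

**Definition 2.3** Let $j\in J$. A *$j$-sequence* at $\bar x$, with multiplier $\lambda$ and limit $v$, consists of $\rho_k\to\infty$, points $z_k=(x_k,w_k)$ with $x_k\to\bar x$, and unit vectors $\lambda_k\to\lambda$ such that, at $z_k$,

$$\nabla(\lambda_k^TU_{\rho_k})\to(v,0),\qquad \operatorname{ind}\Big(\nabla^2(\lambda_k^TU_{\rho_k})+\rho_k\big(I+\nabla U_{\rho_k}^T\nabla U_{\rho_k}\big)\Big)\le j.$$

The set of all such limits $v$ is denoted by $D^jU(\bar x)(\lambda)$.

The tolerance in this definition absorbs the Hessian of a smooth objective and the curvature of a quadratic penalty. For $j=\infty$ the index condition is void.

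Let $K^\circ=\mathbb R^p_+\times\mathbb R^{q-p}$, let $\Pi$ be the projection onto $K^\circ$, and put

$$\mathcal N(x)=\{\lambda\in K^\circ:\ \lambda^TG(x)\ge0\}.$$

At a feasible point, this is the cone of multipliers satisfying the sign and complementarity conditions.

**Definition 2.4 (WGMFCQ)** Let $\bar x$ be feasible, $x_k\to\bar x$ and $\rho_k\to\infty$. The WGMFCQ holds along $(z_k,\rho_k)$ if there is $\alpha>0$ such that, for all large $k$,

$$|\nabla(\mu^TU_{\rho_k})(z_k)|\ge\alpha|\mu|\qquad\text{for all }\mu\in\mathcal N(\bar x).$$

When $l=0$ and the gradients are bounded, this is the multiplier form of the condition in [19, Definitions 2.8 and 2.9].

**Definition 2.5** The *no nonzero abnormal multiplier constraint qualification of level $j$* (NNAMCQ$_j$) holds at $\bar x$, feasible or not, if $0\notin\partial^j(\lambda^TG)(\bar x)$ for every nonzero $\lambda\in\mathcal N(\bar x)$.

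The algorithm in Section 4 needs less. For infeasible $x$, put $\lambda_x=\Pi G(x)/|\Pi G(x)|$.

**Definition 2.6** The *residual condition of level $j$* holds at $\bar x$ if $|d^j(\lambda_x^TG)|(x)$ is bounded away from zero for infeasible $x$ near $\bar x$. The vector $\lambda_x$ is held fixed when the slope is computed.

Every limit of $\lambda_x$ as $x\to\bar x$ is a unit vector in $\mathcal N(\bar x)$. By Proposition 2.1(i), the NNAMCQ$_j$ therefore implies the residual condition of level $j$.

## 3 Optimal smoothing functions

### 3.1 Limits that no smoothing avoids

Let $E(\pi,y)$ be continuous on $\mathbb R^s\times\mathbb R^d$, and let $j$ be finite. Call a point *$j$-movable* if it has an open neighbourhood $W$ and constants $m,\delta>0$ with the following property. For every $j$-family $(\pi,y):P\to W$ and every $\mu>0$, there is a continuous $\Delta:P\times[0,\delta]\to\mathbb R^d$ such that

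$$|\Delta(\cdot,t)|\le t,\qquad E(\pi,y+\Delta(\cdot,t))<E(\pi,y)-mt^2+\mu. \tag{3.1}$$

**Lemma 3.1** A point is $j$-movable in either of the following cases.

(a) $E=\varphi(y)+b(\pi,y)$, with $\varphi$ locally Lipschitz and $b$ of class $C^1$, and $-\nabla_yb\notin\partial^j\varphi(y)$ at the point.

(b) $E$ is $C^2$, and at the point either $\nabla_yE\ne0$ or $\operatorname{ind}\nabla_y^2E>j$.

**Proof.** (a) Let $v=-\nabla_yb$ at the point, and let $\sigma>0$ be admissible in Definition 2.1 for $\psi=\varphi-v^T\cdot$. Apply that definition repeatedly with a small step $t_0$ and interpolate linearly. For $t$ in a fixed small interval, this gives a displacement of norm at most $t$ that lowers $\psi$ by at least $\sigma t-O(t_0)$. Near the point, the $y$-gradient of $E-\psi$ has norm at most $\sigma/2$. Hence (3.1) holds with $m=\sigma/2$ and small $\delta\le1$, once $t_0$ is small enough.

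(b) If $\nabla_yE\neq0$, use (a) with $\varphi=0$. Otherwise there are $m>0$ and a subspace $V$ of dimension $j+1$ on which $\nabla_y^2E\preceq-2mI$ near the point. Along the family, let $e:P\to V$ be the projection of $\nabla_yE$ onto $V$. Since $\dim P<\dim V$, a generic piecewise affine approximation $\tilde e$ of $e$ vanishes nowhere. Take $|\tilde e-e|<\mu$ and $\Delta=-t\tilde e/|\tilde e|$. Taylor's formula gives (3.1) for small $\delta\le1$. ∎

The next lemma combines these local moves. Its gain $\eta$ does not depend on the polyhedra or on $\mu$.

**Lemma 3.2** Let $K_0,\dots,K_\nu$ be compact sets such that every point of $K_j$ is $j$-movable, and let $r>0$. There is $\eta>0$ with the following property. Let $P$ be a compact polyhedron with subpolyhedra $P_j$ of dimension at most $j$, let $(\pi,y)$ be continuous on $P$, and let $\mu>0$. Then there is a continuous $\tilde y$ such that:

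- $|\tilde y-y|\le r$, and $\tilde y=y$ wherever $(\pi,y)$ is at distance greater than $r$ from $\bigcup_jK_j$;
- $E(\pi,\tilde y)\le E(\pi,y)+\mu$ on $P$;
- $E(\pi,\tilde y)\le E(\pi,y)-\eta+\mu$ on each set $P_j\cap(\pi,y)^{-1}(K_j)$.

**Proof.** Cover each $K_j$ by finitely many balls whose closed doubles lie in neighbourhoods as in the definition of movability. Choose these neighbourhoods within distance $r$ of $K_j$. List the doubled balls as $D_1,\dots,D_N$, with neighbourhoods $W_i$ and levels $j_i$. Take common constants $m,\delta$, with $N\delta$ smaller than $r$ and than all the original radii. Put $\eta=m\delta^2$.

We modify $y$ in $N$ steps. At step $i$, let $Z$ be the set of points of $P_{j_i}$ that the current map sends into $D_i$. After subdivision, $Z$ lies in a compact subpolyhedron of $P_{j_i}$ that is mapped into $W_i$. Choose $\Delta$ on that subpolyhedron, with error $\mu/N$. Extend it to $P\times[0,\delta]$ by Tietze's theorem, and truncate radially so that $|\Delta(\cdot,t)|\le t$.

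By compactness, (3.1) with error $\mu/N$ persists for all $t$ on an open neighbourhood $O$ of $Z$ in $P$. We may assume that $O$ is mapped into $W_i$. Choose a continuous $\tau:P\to[0,\delta]$ equal to $\delta$ on $Z$ and to $0$ outside $O$. Replace $y$ by $y+\Delta(\cdot,\tau)$.

This step moves points by at most $\delta$, fixes those outside $W_i$, and raises $E$ by at most $\mu/N$. A point of $P_j$ that starts in $K_j$ lies in one of the original balls of level $j$. It is still in the corresponding $D_i$ at step $i$, where it gains $\eta$. ∎

**Theorem 3.1** Let $U$ be any lifted smoothing of a locally Lipschitz map $G$. Let $j\in J$, $|\lambda|=1$, $v\in\partial^j(\lambda^TG)(\bar x)$ and $\rho_k\to\infty$. Then there are $z_k\to(\bar x,0)$ such that $\nabla(\lambda^TU_{\rho_k})(z_k)\to(v,0)$ and, for all large $k$,

$$\operatorname{ind}\big(\nabla^2(\lambda^TU_{\rho_k})(z_k)+\rho_kI\big)\le j.$$

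In particular, $\partial^j(\lambda^TG)(\bar x)\subseteq D^jU(\bar x)(\lambda)$.

**Proof.** The case $j=\infty$ follows from the case $j=n$, applied to $(\lambda,v)$ or $(-\lambda,-v)$. So let $j$ be finite. Put $u_k=\lambda^TU_{\rho_k}-v^Tx$, $\varphi=\lambda^TG-v^Tx$ and $\bar z=(\bar x,0)$.

If the assertion fails, there is $\sigma>0$ such that, for infinitely many $k$,

$$z\in B(\bar z,\sigma),\quad|\nabla u_k(z)|\le\sigma\quad\Longrightarrow\quad\operatorname{ind}(\nabla^2u_k(z)+\rho_kI)>j. \tag{3.2}$$

Let $\delta=\sigma/4$ and $t\in(0,\delta]$, and let $a$ be a $j$-family in $B(\bar x,\delta)$. Choose a smooth function $b$ with values in $[0,1]$ and support in the unit ball, such that $b(0)=1$ and $|\nabla b|\le2$. With the parameter $\pi=(c,\theta)$, put

$$E(\pi,z)=u_k(z)-\theta\,\frac{\sigma t}{2}\,b\Big(\frac{z-c}{t}\Big),\qquad K_j=\{|c-\bar z|\le\delta,\ 0\le\theta\le1,\ |z-c|\le2t\}.$$

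Take $k$ as in (3.2) so large that the Hessian of the last term of $E$ has norm at most $\rho_k$ on $K_j$, and that $|u_k-\varphi|\le\sigma t/24$ on $B(\bar z,\sigma)$. At a point of $K_j$ with $\nabla_zE=0$ we have $|\nabla u_k|\le\sigma$, and hence $\operatorname{ind}\nabla^2_zE>j$. By Lemma 3.1(b), every point of $K_j$ is $j$-movable.

Let $\eta$ be given by Lemma 3.2 with $r=t/3$, and choose an integer $N\ge\sigma t/(2\eta)$. Start from the family $c=z=(a,0)$ and $\theta=1$. Repeat the following $N$ times: apply Lemma 3.2 with $\mu=\sigma t/(12N)$, then lower $\theta$ by $1/N$.

Lowering $\theta$ raises $E$ by at most $\eta$, and only where the new point satisfies $|z-c|\le t$. Such a point belonged to $K_j$ before the move, so it has just gained $\eta$. Each round therefore raises $E$ by at most $\mu$. Points with $|z-c|>2t+2r$ are not moved, so $|z-c|\le3t$ throughout.

At the end, $u_k(z)\le u_k(a,0)-\sigma t/2+\sigma t/12$. The $x$-component $\tilde a$ of $z$ thus satisfies $|\tilde a-a|\le3t$ and $\varphi\circ\tilde a\le\varphi\circ a-\sigma t/3$. This gives $|d^j\varphi|(\bar x)\ge\sigma/9$, a contradiction. ∎

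### 3.2 A smoothing with no other limits

The construction starts with a function whose relevant critical points sit at the cells of a fine grid, with index at least the dimension of the cell. We embed this function in a periodic family in which the value at every unwanted critical point strictly decreases with the parameter. Once the parameter is treated as a variable, those points are no longer critical.

**Lemma 3.3** Let $\varphi:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, let $X$ be compact, and let $\varepsilon>0$. There are $R>0$ and a $C^\infty$ function $S(x,y,t)$ on $\mathbb R^n\times\mathbb R^{4n}\times\mathbb R$, $2\pi$-periodic in $t$, such that the following hold for $x\in X$.

(a) $S>\varphi(x)-\varepsilon$.

(b) $y^T\nabla_yS>0$ if $|y|\ge R$.

(c) If $\nabla_{(y,t)}S=0$, then $S<\varphi(x)+\varepsilon$, the matrix $\nabla_y^2S$ has at least $2n$ positive eigenvalues, and

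$$\operatorname{dist}\big((x,\nabla_xS),\operatorname{gph}\partial^\iota\varphi\big)<\varepsilon,\qquad\iota=\operatorname{ind}\nabla_y^2S.$$

The conclusion of (c) is an open condition on $(x,S,\nabla_xS,\nabla_y^2S)$. Indeed, a small perturbation cannot lower the index, and $\partial^j\varphi$ increases with $j$.

**Proof.** Throughout this proof, $j$ ranges over $0,\dots,2n$.

*Step 1: a nonsmooth model.* For $r>0$ and $a=(a',a'')\in\mathbb R^n\times\mathbb R^n$, put

$$\omega(s)=(L+1)\sqrt{r^2+|s|^2},\qquad\Psi(x,a)=\varphi(a')+\omega(a''-a')+\omega(x-a'').$$

Write $v=\nabla\omega(x-a'')$ and $v'=\nabla\omega(a''-a')$. Then $\nabla_x\Psi=v$, $\nabla_{a''}\Psi=v'-v$, and

$$\Psi(x,a)\ge\varphi(x)+|a''-a'|+|x-a''|. \tag{3.3}$$

Define closed sets $\Sigma_j$ and open sets $O_j$ by

$$\Sigma_j=\{(x,a):\ v=v'\in\partial^j\varphi(a')\},$$

$$O_j=\{(x,a):\ \operatorname{dist}((x,v),\operatorname{gph}\partial^j\varphi)<\varepsilon/2,\ \ \Psi(x,a)<\varphi(x)+\varepsilon/2\}.$$

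On $\Sigma_j$ we have $|v|=|v'|\le L$, which forces $|x-a''|\le rL$ and $|a''-a'|\le rL$. Fix $r$ so small that $\Sigma_j\subseteq O_j$ for all $j$.

For a smooth $L$-Lipschitz function $u$, let $\Psi_u$ denote $\Psi$ with $u$ in place of $\varphi$. Since $s^T\nabla\omega(s)\ge(L+1)(|s|-r)$, for $x\in X$ we have

$$a^T\nabla_a\Psi_u\ge|a''-a'|+|a''|-C\ge|a|/2-C,$$

with $C$ independent of $u$. Using this and (3.3), fix $R_1$ such that, for $x\in X$,

$$|a|\ge R_1\ \Rightarrow\ a^T\nabla_a\Psi_u\ge|a|/3,\qquad (x,a)\in O_{2n}\ \Rightarrow\ |a|<R_1-1. \tag{3.4}$$

Choose smooth functions $b_j(x,a)\in[0,1]$ equal to $1$ on $(X\times B(0,R_1))\setminus O_j$, such that $\operatorname{supp}b_j$ has a compact neighbourhood $C_j$ disjoint from $\Sigma_j$.

*Step 2: descent on the skeleta of a grid.* Let $Z_j^N$ be the set of $a\in\mathbb R^{2n}$ with at most $j$ coordinates outside $N^{-1}\mathbb Z$. We claim that there is $\eta>0$ with the following property. For every integer $N\ge1$ and every $\mu'>0$, there is a continuous map $T(x,a)$, equal to $a$ for large $|a|$, such that

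$$\Psi(x,T(x,a))\le\Psi(x,a)+\mu'-\begin{cases}\eta,&\text{if }(x,a)\in C_j\text{ and }a\in Z_j^N\text{ for some }j,\\0,&\text{otherwise.}\end{cases} \tag{3.5}$$

By compactness, there is $\gamma>0$ such that $v'\notin\partial^j\varphi(a')$ on $C_j\cap\{|v-v'|\le\gamma\}$. Let $K_j$ be the projection of this compact set to the $a$-space. By Lemma 3.1(a), its points are $j$-movable for $\varphi(a')+\omega(a''-a')$, with $a''$ as the parameter.

Let $\beta$ be a Lipschitz constant of $\nabla_{a''}\Psi$. Apply Lemma 3.2, with displacement bound $\gamma/(2\beta)$, to the identity map of a large cube $P$ and to $P_j=P\cap Z_j^N$. Extend the resulting map by the identity. Its gain $\eta_1$ is independent of $N$ and $\mu'$.

Follow this map by a gradient step for $\Psi$ in $a''$. Use step size $1/\beta$ on a large ball, cut off continuously to zero outside it. This second move never raises $\Psi$. If $(x,a)\in C_j$ and $|v-v'|>\gamma$, then $|v-v'|\ge\gamma/2$ after the first move, so the second gains at least $\gamma^2/(8\beta)$. Hence (3.5) holds with $\eta=\min\{\eta_1,\gamma^2/(8\beta)\}$.

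*Step 3: a smooth model.* Choose $\eta_0>0$ with

$$(2n+1)\eta_0\le\min\{\eta,\varepsilon/2\},\qquad\eta_0\sum_j\sup|\nabla b_j|<\min\{1/3,\varepsilon/2\}.$$

Put $\mu=\eta_0/8$, and fix a mollification $u$ of $\varphi$ with $|u-\varphi|\le\mu/8$. We use three further functions.

- $\chi(a)\in[0,1]$ is smooth, equal to $1$ for $|a|\le R_1-1$ and to $0$ for $|a|\ge R_1$.
- $s:\mathbb R\to[0,1]$ is smooth, even, $1$-periodic and nonincreasing on $[0,\frac12]$. It equals $1$ on $[0,\frac18]$ and $0$ on $[\frac38,\frac12]$.
- $W_j(s_1,\dots,s_{2n})$ is the probability of at most $j$ failures in independent trials with success probabilities $s_i$. It is a polynomial, nondecreasing in each variable on $[0,1]^{2n}$.

For a large integer $N$, define

$$\psi=\Psi_u+\frac{\mu}{16n}\chi(a)\sum_{i=1}^{2n}\sin^2(\pi Na_i),$$

$$H=\eta_0\Big(b_{2n}+\chi(a)\sum_{j<2n}b_j\,W_j\big(s(Na_1),\dots,s(Na_{2n})\big)\Big).$$

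Then $0\le H\le\min\{\eta,\varepsilon/2\}$, $|\nabla_xH|<\varepsilon/2$ and $\nabla_x\psi=v$. We prove two facts for large $N$.

First, for $x\in X$ and $t\in[0,1]$,

$$\nabla_a(\psi-tH)=0,\quad H<\eta_0\quad\Longrightarrow\quad(x,a)\in O_\iota,\quad\iota=\operatorname{ind}\nabla_a^2(\psi-tH). \tag{3.6}$$

By (3.4) and the choice of $\eta_0$, such a point has $|a|<R_1$. Since $H<\eta_0$ forces $b_{2n}<1$, the point belongs to $O_{2n}$. Thus $\chi=1$ near $a$, and

$$0=\partial_{a_i}(\psi-tH)=N\Big(\frac{\pi\mu}{16n}\sin(2\pi Na_i)-\alpha_is'(Na_i)\Big)+O(1),$$

where $\alpha_i\ge0$ and the remainder is bounded independently of $N$. The two terms in parentheses never have opposite signs, so $\sin(2\pi Na_i)=O(1/N)$. For large $N$, each $Na_i$ is therefore within $1/10$ of $\mathbb Z$ or of $\mathbb Z+\frac12$.

Let $j$ count the coordinates of the second kind. All $s(Na_i)$ are locally constant at $a$, and $W_j=1$ there. Hence $b_j<1$, which gives $(x,a)\in O_j$. The Hessian in (3.6) is that of the trigonometric term plus a matrix bounded independently of $N$. The former is diagonal, with $j$ negative entries of order $N^2$. Thus $\iota\ge j$, and (3.6) follows.

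Second, there is a smooth map $\xi(x,a)$, zero for large $|a|$, such that

$$\psi(x,a+\xi(x,a))\le\psi(x,a)-H(x,a)+\mu\qquad(x\in X). \tag{3.7}$$

Choose a continuous coordinatewise map $\kappa$, with $|\kappa(a)-a|=O(1/N)$, that rounds $a_i$ to $N^{-1}\mathbb Z$ whenever $s(Na_i)>0$. If $H(x,a)>0$, then for some $j$ we have $(x,a)\in\operatorname{supp}b_j$ and $\kappa(a)\in Z_j^N$. For large $N$ we also have $(x,\kappa(a))\in C_j$. Apply (3.5) with $\mu'=\mu/8$. Since $\Psi$ is Lipschitz,

$$\Psi(x,T(x,\kappa(a)))\le\Psi(x,a)-H(x,a)+\mu/8+O(1/N).$$

The map $T(x,\kappa(a))-a$ is continuous and is $O(1/N)$ for large $|a|$. Approximate it within $O(1/N)$ on $X\times\mathbb R^{2n}$ by a smooth $\xi$ vanishing for large $|a|$. As $|\psi-\Psi|\le\mu/4$, inequality (3.7) holds for large $N$. Fix such an $N$.

*Step 4: closing the loop.* Let $L_1>0$ be a Lipschitz constant of $\psi$ in $a$, and put $M=L_1^2/\mu$. Choose $m\in(0,M/4]$ with $2m|\xi|^2\le\mu$ for $x\in X$. For $y=(a,b)\in\mathbb R^{4n}$ and $t\in[0,1]$, set

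$$A_t=\psi(x,a)+t\big(7\mu-H(x,a)\big)+M|b-a-t\xi(x,a)|^2,$$

$$A'_t=\psi(x,b)+(3-t)\mu+\big((1-t)m+2tM\big)|b-a|^2.$$

With $e=b-a-\xi$, inequality (3.7) and the Lipschitz bound give

$$A_1-A'_0\ge3\mu-L_1|e|+(M-2m)|e|^2-2m|\xi|^2\ge\mu,$$

$$A'_1-A_0\ge2\mu-L_1|b-a|+M|b-a|^2\ge\mu.$$

Let $\tilde S$ be the $4$-periodic family that traverses the following four pieces, each in unit time: $A_t$, the segment from $A_1$ to $A'_0$, then $A'_t$, and the segment from $A'_1$ to $A_0$.

Property (a) for $\tilde S$ follows from (3.3). By (3.4) and the compact supports of $H$ and $\xi$ in $a$,

$$y^T\nabla_yA_t\ge|a|/3+M|b-a-t\xi|^2-C,\qquad y^T\nabla_yA'_t\ge|b|/3+2m|b-a|^2-C.$$

This proves (b) for a suitable $R$.

Now consider a point where $\nabla_y\tilde S=0$ and some one-sided $t$-derivative is nonnegative. On the two segments, that derivative is at most $-\mu$. On the piece $A'_t$, criticality forces $b=a$, so the derivative equals $-\mu$. The nonnegative derivative must therefore come from $A_t$. There

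$$b=a+t\xi,\qquad\nabla_a(\psi-tH)=0,\qquad H\le7\mu<\eta_0.$$

In the coordinates $(a,b-a-t\xi)$, the Hessian has diagonal blocks $\nabla_a^2(\psi-tH)$ and $2MI$, and no other entries. Also $\nabla_x\tilde S=v-t\nabla_xH$ and $\tilde S\le\Psi+8\mu$. By (3.6), the conclusion of (c) holds at this point.

Finally, convolve $\tilde S$ in $t$ with a narrow nonnegative smooth kernel of integral one. Properties (a) and (b) persist. If (c) failed for arbitrarily narrow kernels, the offending points would accumulate, by (b) and periodicity, at a point of the kind just considered. The functions and their $(x,y)$-derivatives converge locally uniformly, so this contradicts the openness of the conclusion of (c). Rescaling $t$ gives period $2\pi$. ∎

We next make the approximation uniform in the auxiliary variables and valid for both signs.

**Lemma 3.4** Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $X$ be compact, and let $\varepsilon\in(0,1)$. There is a $C^\infty$ function $\Phi(x,w)$, $2\pi$-periodic in each coordinate of $w\in\mathbb R^{8n}$, with the following properties for $x\in X$. We have $|\Phi-\varphi(x)|\le\varepsilon$, and for each $\varsigma\in\{1,-1\}$ and $j\in J$,

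$$\nabla_w\Phi=0,\quad\operatorname{ind}(\varsigma\nabla^2_w\Phi)\le j\quad\Longrightarrow\quad\operatorname{dist}\big((x,\varsigma\nabla_x\Phi),\operatorname{gph}\partial^j(\varsigma\varphi)\big)<\varepsilon.$$

**Proof.** After a cut-off far from $X$, we may assume that $\varphi$ is Lipschitz. Let $\chi:\mathbb R^{8n-1}\to[0,1]$ be smooth, equal to $1$ on $B(0,\frac12)$ and supported in the open unit ball. Put $\eta=\varepsilon/(32n)$, and choose $\delta\in(0,\varepsilon/8)$ with $3\delta\sup|\nabla\chi|<\eta/16$.

Lemma 3.3, with accuracy $\delta$, gives functions $S^\pm$ for $\pm\varphi$ and a common $R$. Let $u$ be smooth with $|u-\varphi|\le\delta$. Choose a smooth function $\beta<3\delta$ with $\beta'>0$ and $\beta(s)=s$ for $s\le2\delta$, and put

$$Q^\pm=\beta(S^\pm\mp u).$$

For $x\in X$, we have $|Q^\pm|\le3\delta$, and $Q^\pm$ satisfies Lemma 3.3(b). Its critical points in $(y,t)$ are those of $S^\pm$, and near them $\pm u+Q^\pm=S^\pm$.

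For each $c\in(\pi\mathbb Z)^{8n-1}$, choose a set $I_c$ of $4n$ indices on which $\cos c_i$ takes a common value $\varsigma_c$. Make these choices $2\pi$-periodically. With $w=(\zeta,t)$ and $0<\tau<1/(4R)$, define

$$\Phi=u(x)+\eta\sum_i(1-\cos\zeta_i)+\sum_c\varsigma_c\,\chi(\zeta-c)\,Q^{\varsigma_c}\big(x,(\zeta-c)_{I_c}/\tau,t\big).$$

Then $|\Phi-\varphi|\le4\delta+16n\eta\le\varepsilon$.

At a critical point in $w$, there must be $c$ with $|d|<1$, where $d=\zeta-c$. Split $d$ into $d'=d_{I_c}$ and the remaining coordinates $d''$. Differentiate along the field $\sum_i\cos(c_i)d_i\partial_{\zeta_i}$. The cosine term contributes $\eta\sum_id_i\sin d_i\ge\eta|d|^2/2$. The derivative of $\chi$ contributes less than $\eta/16$ in absolute value, and nothing if $|d|\le\frac12$. The derivative of $Q^{\varsigma_c}$ contributes a nonnegative amount if $|d'|\ge\tau R$. Hence $|d'|<\tau R$.

Now use only the $d''$-components of the same field. If $|d|>\frac12$, then $|d''|^2>3/16$, and the derivative is positive. If $|d|\le\frac12$, it is positive unless $d''=0$. Thus $d''=0$, and $\chi=1$ near the point.

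On $d''=0$, write $y=d'/\tau$. Up to an additive constant, $\varsigma_c\Phi$ converges to $\varsigma_cu+Q^{\varsigma_c}$ in $C^2$ on $|y|\le R$ as $\tau\to0$. By compactness and openness, for small $\tau$ the assertions of Lemma 3.3(c) on the gradient and Hessian hold for $\varsigma_c\Phi$ and $\varsigma_c\varphi$ at all these critical points.

If $\varsigma=\varsigma_c$, the index $\iota$ of the $y$-block is at most $j$, and the claim follows. If $\varsigma=-\varsigma_c$, then $\operatorname{ind}(\varsigma\nabla_w^2\Phi)\ge2n$, so $j=\infty$. In that case we use $-\partial^\iota(\varsigma_c\varphi)\subseteq\partial^\infty(\varsigma\varphi)$. ∎

**Theorem 3.2** Every locally Lipschitz map $G:\mathbb R^n\to\mathbb R^q$ has a $C^\infty$ lifted smoothing $U$, with $8n+9q-1$ auxiliary variables and periodic in them, such that the following hold for $|x|\le\rho$ and all $w$.

(a) $|U_\rho(x,w)-G(x)|\le1/\rho$.

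(b) Let $|\lambda|=1$ and $j\in J$. If $|\nabla_w(\lambda^TU_\rho)|\le1$ and

$$\operatorname{ind}\Big(\nabla_w^2(\lambda^TU_\rho)+\rho\big(I+\nabla_wU_\rho^T\nabla_wU_\rho\big)\Big)\le j,$$

then $\operatorname{dist}\big((x,\lambda,\nabla_x(\lambda^TU_\rho)),\Gamma^j(G)\big)<1/\rho$.

(c) For all $\lambda$ in a linear hyperplane of $\mathbb R^q$, which depends on $(\rho,x,w)$,

$$|\nabla_w(\lambda^TU_\rho)|\ge|\lambda|+|\nabla_x(\lambda^TU_\rho)|.$$

Consequently,

$$D^jU(x)(\lambda)=\partial^j(\lambda^TG)(x)\qquad\text{for all }x\in\mathbb R^n,\ |\lambda|=1,\ j\in J. \tag{3.8}$$

**Proof.** Fix $\rho$ and let $X=B(0,\rho)$. After a cut-off far from $X$, we may assume that $G$ is Lipschitz. For small $\delta>0$, let $G_0$ be a mollification with $|G-G_0|\le\delta$. The constants below do not depend on $\delta$. Put

$$F=G-G_0,\qquad\varphi(x,\sigma)=\sigma^TF(x)\quad\text{on }\mathbb R^{n+q}.$$

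For either sign $\varsigma$ and $j\in J$,

$$(v,b)\in\partial^j(\varsigma\varphi)(x',\sigma')\quad\Longrightarrow\quad b=\varsigma F(x'),\quad v\in\partial^j(\varsigma\sigma'^TF)(x'). \tag{3.9}$$

To see this, note that $\varphi$ differs from $\sigma'^TF(x)+\sigma^TF(x')$ by a function whose Lipschitz modulus at $(x',\sigma')$ is zero. The formula for $b$ then follows from $\partial^j\subseteq\partial^c$. The assertion on $v$ follows because a family can be moved in its $x$-component alone.

Choose $\delta'\in(0,\delta]$ such that $\nabla G_0$ varies by at most $\delta$ over distances $\delta'$. Apply Lemma 3.4 to $\varphi$ on $X\times\{|\sigma|=1\}$ with accuracy $\delta'$. We obtain $\Phi(x,\sigma,w')$, where $w'\in\mathbb R^{8(n+q)}$, with $|\Phi|\le2\delta$ on that set.

Let $\gamma:\mathbb R^{q-1}\to\mathbb R^q$ be a fixed periodic immersion with periodic unit normal $\nu$. Such a map is obtained inductively, starting from a point of $\mathbb R$: place the current torus in an open half-space and rotate it about the bounding hyperplane in one more dimension. With $w=(\theta,w')$, define

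$$V(x,w)=G_0(x)+\sqrt\delta\,\gamma(\theta)+\Phi(x,\nu(\theta),w')\,\nu(\theta).$$

Then $|V-G|=O(\sqrt\delta)$ for $x\in X$. Write $\lambda=s\nu+\lambda^\perp$, where $\lambda^\perp\perp\nu$. We have

$$\nabla_\theta(\lambda^TV)=(\sqrt\delta\,\nabla\gamma+\Phi\nabla\nu)^T\lambda^\perp+s\nabla\nu^T\nabla_\sigma\Phi,\qquad\nabla_{w'}(\lambda^TV)=s\nabla_{w'}\Phi. \tag{3.10}$$

For small $\delta$, the term containing $\lambda^\perp$ has norm at least $c\sqrt\delta\,|\lambda^\perp|$, with $c>0$.

Suppose that $x\in X$, $|\lambda|=1$, and

$$\nabla_w(\lambda^TV)=0,\qquad\operatorname{ind}\big(\nabla_w^2(\lambda^TV)+\rho\nabla_wV^T\nabla_wV\big)\le j. \tag{3.11}$$

By (3.10), $s\ne0$ and $\nabla_{w'}\Phi=0$. Hence $\nabla_{w'}V=0$, and the $w'$-block of the matrix in (3.11) is $s\nabla^2_{w'}\Phi$. Let $\varsigma$ be the sign of $s$. By Lemma 3.4, the point $(x,\nu,\varsigma\nabla_x\Phi,\varsigma\nabla_\sigma\Phi)$ is within $\delta'$ of a point $(x',\sigma',v,b)$ as in (3.9).

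In particular, $|\nabla_\sigma\Phi|\le2\delta$ and $\nabla_x\Phi=O(1)$. Equation (3.10) gives $|\lambda^\perp|=O(\sqrt\delta)$. Therefore

$$\lambda=\varsigma\sigma'+O(\sqrt\delta),\qquad\nabla_x(\lambda^TV)=\varsigma\nabla G_0(x')^T\sigma'+v+O(\sqrt\delta).$$

By (3.9) and Proposition 2.1(i), the vector $\varsigma\nabla G_0(x')^T\sigma'+v$ belongs to $\partial^j(\varsigma\sigma'^TG)(x')$. We can thus fix $\delta$ so small that (a) holds for $V$ and that (3.11) implies the distance bound in (b).

Set $U_\rho(x,w)=V(x,Nw)$ with $N$ large. Suppose that (b) failed for arbitrarily large $N$. Divide the $w$-gradient by $N$ and the matrix by $N^2$. By periodicity and the finiteness of $J$, a subsequence yields a point satisfying (3.11) and violating the distance bound. This is impossible, so (b) holds for large $N$. For (c), use the hyperplane $s=0$ in (3.10) and increase $N$ if necessary.

Finally, (b) and the closedness of $\Gamma^j(G)$ give $D^jU(x)(\lambda)\subseteq\partial^j(\lambda^TG)(x)$. Theorem 3.1 gives the reverse inclusion. ∎

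### 3.3 The WGMFCQ and a sum rule

Recall that the system $G(x)\in K$ is *metrically regular* at a feasible point $\bar x$ if, for some $\kappa>0$ and all $(x,y)$ near $(\bar x,0)$,

$$\operatorname{dist}\big(x,G^{-1}(y+K)\big)\le\kappa\operatorname{dist}(G(x)-y,K).$$

**Theorem 3.3** Let $G$ be locally Lipschitz, let $\bar x$ be feasible, and let $j\in J$. The following are equivalent.

(i) Some lifted smoothing of $G$ satisfies the WGMFCQ along every $j$-sequence at $\bar x$ with multiplier in $\mathcal N(\bar x)$.

(ii) The smoothing of Theorem 3.2 has this property.

(iii) The NNAMCQ$_j$ holds at $\bar x$.

For $j=0$, these conditions are equivalent to metric regularity at $\bar x$.

**Proof.** Clearly (ii) implies (i). If (iii) fails, Theorem 3.1 gives, for every lifted smoothing, a $j$-sequence with limit $0$ and a constant unit multiplier in $\mathcal N(\bar x)$. Hence (i) fails.

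Assume (iii), and take a $j$-sequence for the smoothing of Theorem 3.2, with multiplier $\lambda\in\mathcal N(\bar x)$ and limit $v$. By (3.8), $v\ne0$. If the WGMFCQ fails, then along a subsequence there are unit vectors $\mu_k$ with $\nabla(\mu_k^TU_{\rho_k})(z_k)\to0$.

Choose $\alpha_k,\beta_k$ with $\alpha_k^2+\beta_k^2=1$ such that $\zeta_k=\alpha_k\lambda_k+\beta_k\mu_k$ lies in the hyperplane of Theorem 3.2(c). Since $\nabla_w(\zeta_k^TU_{\rho_k})(z_k)\to0$, we obtain

$$\zeta_k\to0,\qquad\nabla_x(\zeta_k^TU_{\rho_k})(z_k)\to0.$$

The first limit forces $|\alpha_k|\to1/\sqrt2$. The second then gives $v=0$, a contradiction. Thus (ii) holds.

The coderivative of $x\mapsto G(x)-K$ at $(\bar x,0)$ takes the value $\partial^0(\lambda^TG)(\bar x)$ for $\lambda\in\mathcal N(\bar x)$, and is empty for other $\lambda$. By Mordukhovich's criterion ([14], [15, Theorem 9.43]), a mapping with closed graph is metrically regular exactly when its coderivative has trivial kernel. This proves the last assertion. ∎

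**Corollary 3.1** For locally Lipschitz functions $\varphi_1,\dots,\varphi_m$ on $\mathbb R^n$ and $0\le j\le n$,

$$\partial^j\Big(\sum_i\varphi_i\Big)(x)\subseteq\bigcup_{j_1+\dots+j_m=j}\ \sum_i\partial^{j_i}\varphi_i(x).$$

**Proof.** Smooth each $\varphi_i$ by Theorem 3.2, using separate auxiliary variables. Apply Theorem 3.1 to the sum of these smoothings and to a vector $v$ in the left-hand side. At the resulting points, the $w$-Hessian plus $\rho_kI$ is block diagonal. Along a subsequence its blocks have constant indices $j_i$, with $\sum_ij_i\le j$.

By Theorem 3.2(b), the $x$-gradients of the summ}ands are bounded and accumulate in $\partial^{j_i}\varphi_i(x)$. Their sum tends to $v$. Increasing $j_1$ if necessary gives the claim. ∎

For $j=0$ this is the sum rule for the Mordukhovich subdifferential. In general, all but at most $j$ of the terms can be taken to be Mordukhovich subgradients, however many terms there are.

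## 4 Smoothing augmented Lagrangian method

Apply Theorem 3.2 to the map $(f,G)$, and write the resulting smoothing as $U_\rho=(f_\rho,G_\rho)$. For $z=(x,w)$, the Powell–Hestenes–Rockafellar function is

$$\mathcal L_\rho^{\bar\lambda,c}(z)=f_\rho(z)+\frac1{2c}\Big(|\Pi(\bar\lambda+cG_\rho(z))|^2-|\bar\lambda|^2\Big).$$

As in [19], we measure infeasibility and complementarity by

$$\sigma_\rho^\lambda(z)=\max\Big\{|\min\{\lambda_i,-G^i_\rho(z)\}|\ (i\le p),\ \ |G^i_\rho(z)|\ (i>p)\Big\}.$$

The following method uses the safeguarded multiplier update of [19]. Its curvature test is of the kind used for smooth problems in [1].

**Algorithm 4.1** Choose $j\in J$, a compact box $\Lambda\subseteq K^\circ$, a vector $\bar\lambda^1\in\Lambda$, constants $c_1>0$ and $\gamma>1$, and a sequence $\varepsilon_k\downarrow0$. For $k=1,2,\dots$, perform the following steps.

1. Set $\rho_k=\max\{k,c_k\}$. Find $z_k=(x_k,w_k)$ such that, with $\lambda^k=\Pi(\bar\lambda^k+c_kG_{\rho_k}(z_k))$,
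$$|\nabla\mathcal L_{\rho_k}^{\bar\lambda^k,c_k}(z_k)|\le1/\rho_k,\qquad\operatorname{ind}M_k\le j.$$
Here $M_k=\nabla^2(f_{\rho_k}+(\lambda^k)^TG_{\rho_k})+c_k\nabla G_{\rho_k}^T\nabla G_{\rho_k}+I$, evaluated at $z_k$.
2. Let $\bar\lambda^{k+1}$ be the projection of $\lambda^k$ onto $\Lambda$.
3. If $\sigma_{\rho_k}^{\lambda^k}(z_k)\le\varepsilon_k$, set $c_{k+1}=c_k$. Otherwise set $c_{k+1}=\gamma c_k$.

Step 1 has a solution for every $j$ whenever the current function $\mathcal L$ is bounded below. Indeed, minimize $\mathcal L+\epsilon|z|^2/2$ for small $\epsilon\le1$. At a minimizer,

$$|\nabla\mathcal L|^2\le2\epsilon(\mathcal L(0)-\inf\mathcal L).$$

The function $y\mapsto|\Pi(\bar\lambda+cy)|^2/(2c)$ has a $c$-Lipschitz gradient. Replacing it by its tangent quadratic majorant preserves the minimizer, and the second-order necessary condition then gives $M_k\succeq0$.

**Theorem 4.1** Suppose that Algorithm 4.1 generates an infinite sequence and that $x_k\to x^*$ along a subsequence. Assume that the residual condition of level $j$ holds at $x^*$. Then $x^*$ is feasible, and $\{\lambda^k\}$ is bounded along that subsequence. Each accumulation point $\lambda^*$ of these multipliers satisfies

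$$\lambda^*\in\mathcal N(x^*),\qquad0\in\partial^j\big(f+(\lambda^*)^TG\big)(x^*). \tag{4.1}$$

In particular, for $j=0$, every feasible accumulation point at which the constraints are metrically regular is Mordukhovich stationary.

**Proof.** We work along the subsequence. Put $\alpha_k=|(1,\lambda^k)|\ge1$ and $\hat\lambda_k=(1,\lambda^k)/\alpha_k$. At $z_k$,

$$|\nabla(\hat\lambda_k^TU_{\rho_k})|\le1/\rho_k,\qquad\nabla^2(\hat\lambda_k^TU_{\rho_k})+\rho_k\big(I+\nabla U_{\rho_k}^T\nabla U_{\rho_k}\big)\succeq M_k/\alpha_k.$$

For large $k$, Theorem 3.2(b) gives $(x'_k,\lambda'_k,v_k)\in\Gamma^j(f,G)$ with

$$|x'_k-x_k|\le1/\rho_k,\qquad|\lambda'_k-\hat\lambda_k|\le1/\rho_k,\qquad|v_k|\le2/\rho_k.$$

Since $\rho_k\ge c_k$ and $\bar\lambda^k$ is bounded, Theorem 3.2(a) yields

$$\lambda^k=c_k\Pi G(x'_k)+O(1). \tag{4.2}$$

Suppose that $|\lambda^k|\to\infty$ along a further subsequence. By (4.2), $x'_k$ is eventually infeasible and $\lambda'_k-(0,\lambda_{x'_k})\to0$. Proposition 2.1(i) then gives $|d^j(\lambda_{x'_k}^TG)|(x'_k)\to0$, contrary to the residual condition. Hence the multipliers are bounded. The inclusion for $0$ in (4.1) follows from the closedness of $\Gamma^j(f,G)$ and positive homogeneity.

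If $\{c_k\}$ is bounded, the test in Step 3 eventually always succeeds. This gives feasibility and complementarity. Otherwise $c_k\to\infty$, and (4.2) gives $\Pi G(x^*)=0$. In that case $g_i(x^*)<0$ forces $\lambda_i^k=0$ for large $k$. Thus $\lambda^*\in\mathcal N(x^*)$ in both cases. ∎

The theorem neither assumes nor asserts bounded penalty parameters. Its stationarity condition is sharp in the following sense. By Theorem 3.1, any pair satisfying (4.1) is, after normalization of $(1,\lambda^*)$, obtained from a $j$-sequence with limit $0$ for every lifted smoothing of $(f,G)$.

## 5 Applications and examples

### 5.1 General problems

**Example 5.1** Write $x=(x',x'')\in\mathbb R^{n-m}\times\mathbb R^m$ with $1\le m\le n$, and let $h(x)=|x'|-|x''|$. We show that

$$0\in\partial^jh(0)\quad\Longleftrightarrow\quad j\ge m.$$

Let $j<m$. The $x''$-component of any $j$-family can be approximated within $t/4$ by a nowhere vanishing map $e$. Adding $te/|e|$ to that component lowers $h$ by at least $t/2$. Hence $|d^jh|\ge1/2$ everywhere.

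For $j=m$, take the inclusion of the cube $\{0\}\times[-\epsilon,\epsilon]^m$. After a continuous displacement of norm less than $\epsilon$, its $x''$-component still vanishes somewhere, by Brouwer's theorem. At that point $h\ge0$, whereas $h\le0$ on the original cube. Hence $|d^mh|(0)=0$.

It follows that each inclusion in $\partial^0\subseteq\dots\subseteq\partial^n$ can be strict. For $m<n$, Theorem 3.3 shows that the WGMFCQ for $h(x)=0$ can be guaranteed along the $j$-sequences at the origin exactly when $j<\min\{m,n-m\}$.

**Example 5.2** Minimize an arbitrary locally Lipschitz function on $\mathbb R^2$ subject to

$$|x_1|-|x_2|+1=0.$$

The origin is infeasible. By Example 5.1 and Theorem 3.1, every lifted smoothing of the constraint has gradients tending to zero along some sequence with $x_k\to0$. No choice of smoothing can therefore guarantee the extended WGMFCQ of [19] along all sequences.

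However, the NNAMCQ$_0$ holds at every point of the plane. With $j=0$, every accumulation point of the sequence $\{x_k\}$ in Algorithm 4.1 is feasible and Mordukhovich stationary.

### 5.2 Bilevel programs

Let $\ell(x,y)$ be a smooth lower level objective, let $Y$ be compact, and put $V(x)=\min_{y\in Y}\ell(x,y)$. Near a feasible point with $y\in\operatorname{int}Y$, the combined program of [19, 21] contains the constraints

$$g=\ell-V\le0,\qquad h=\nabla_y\ell=0.$$

Such a point is a local minimizer of $g$, so $0\in\partial^0g$. By Theorem 3.3, no lifted smoothing satisfies the WGMFCQ along all $0$-sequences there with admissible multipliers. When the WGMFCQ holds for a bilevel program, this is therefore a feature of the particular iterates. The residual condition, which involves only the data, can still hold.

**Example 5.3 (Mirrlees' problem [13])** Let

$$\ell(x,y)=-xe^{-(y+1)^2}-e^{-(y-1)^2},\qquad Y=[-2,2].$$

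For the upper level objective $(x-2)^2+(y-1)^2$, the solution is $(1,\bar y)$ with $\bar y\approx0.9575$. The global minimizers of $\ell(1,\cdot)$ are $\pm\bar y$, and both are nondegenerate. Near $x=1$ we thus have $V=\min\{V_+,V_-\}$, where $V_\pm$ are the smooth values of the two branches.

Consider infeasible points tending to $(1,\bar y)$, with unit multipliers $(g,h)/|(g,h)|$. Along a subsequence on which $V_+$ is active, $g=O(h^2)$. The Clarke gradients of the weighted constraint then accumulate only at $\pm\nabla h(1,\bar y)\ne0$.

Along a subsequence on which only $V_-$ is active,

$$\nabla g\to\big(e^{-(\bar y-1)^2}-e^{-(\bar y+1)^2},\,0\big).$$

This nonzero vector is linearly independent of $\nabla h(1,\bar y)$, because $\ell_{yy}(1,\bar y)>0$. In both cases the Clarke gradients of the weighted constraint stay away from zero. By Proposition 2.1(ii), the residual condition holds at every level, and Theorem 4.1 applies at $(1,\bar y)$.
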